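# Secure State Estimation against Sparse Integrity Attack for Wave Equations by Voting along Rays

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a scalar wave from $m$ distributed velocity sensors, $p$ of which are controlled by an attacker. The wave lives on a smooth compact manifold and has smooth damping of either sign. If there is a boundary, it carries Dirichlet conditions and has no contact of infinite order with geodesics. Such a plant can have infinitely many non-decaying modes of unbounded multiplicity. We prove that secure estimation is possible exactly when, for some $T$, every ray that visits at most $2p$ sensors in time $T$ has positive total damping. Whenever it is possible, it is achieved by $m$ single-sensor least-squares estimators followed by scalar votes, without any online search over sensor subsets. For undamped waves with simple spectrum and complex-valued signals, we determine the infimal measurement-noise gain over all causal estimators and show that voting approaches it. On every $n$-mode truncation the same error bounds hold and, after an offline design, the fusion cost is polynomial in $n$ and $m$. The underlying structure is that the observability Gramians commute modulo compact operators.

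**Keywords:** secure estimation, sparse integrity attack, wave equation, geometric control, sparse detectability

## 1 Introduction

Sensor networks monitor vibrating structures, acoustic fields and other media that carry waves. If some sensors can be compromised, the operator needs to know where to place them and how to combine their reports.

For finite-dimensional plants, tolerating $p$ compromised sensors requires $2p$-sparse observability for reconstruction [2, 3] and $2p$-sparse detectability for bounded-error estimation [4]. General estimators compare many sensor subsets [4, 5, 6], and general reconstruction is NP-hard [7]. A second line of work avoids subsets by building one observer per sensor and fusing the results mode by mode. Mao et al. [7] do this when every eigenvalue is observable from $2p+1$ individual sensors. Lee et al. [8] use a basis adapted to all the unobservable subspaces. Li and Mo [1] show that fusion of local estimates reaches the detectability limit when the unstable dynamics are non-derogatory.

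Counting sensors mode by mode gives the wrong answer for waves. By unique continuation, every sensor sees every mode. Every modal truncation therefore passes the tests of [1, 7] with any $2p+1$ sensors, wherever they are placed. Yet the error bounds of all estimators may diverge as the truncation is refined (Example 1). Conversely, a non-derogatory generator does not guarantee that our voting construction exists (Example 2).

This paper replaces the canonical form of [1] by an approximate joint diagonalization of the sensors' Gramians. For a wave, the joint eigenvalues are indexed by rays. For the wave equation of Assumption 1, we obtain the following.

- **Fundamental limit.** Secure estimation is equivalent to a condition on rays, and voting is secure whenever any estimator is. Damping of either sign and arbitrary eigenvalue multiplicities are allowed (Theorem 6).
- **Optimal accuracy.** For zero damping and simple spectrum, we compute the infimal noise gain, and voting approaches it. In this case $p$ false sensors cost exactly as much as the worst $2p$ missing sensors (Theorem 7, Corollary 2). Signals are complex-valued throughout.
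- **Polynomial online cost.** On any $n$-mode truncation, fusion takes $O(m^2n^3+m^4n^2)$ operations per observation window, with error bounds independent of $n$ (Corollary 1). We do not bound the window length or the offline design cost.

The closest work on waves concerns the attack-free case. The ray condition builds on geometric control [9] and on Lebeau's analysis of damped waves [10]. For undamped waves, bare feasibility could also be obtained by combining [9] with subset enumeration. The main new points are that voting suffices and that it loses no accuracy in the setting of Theorem 7. Without a boundary, the Gramians are known to be pseudodifferential [12]. For $p=0$, the formula for our constant is of the type found by Humbert, Privat and Trélat [13].

*Organization:* Section 2 gives the model and two known theorems. Section 3 contains the results, Section 4 gives two examples, and Section 5 concludes. Longer proofs are in the appendices.

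*Notations:* Hilbert spaces are complex and separable. We write $B\equiv B'$ if $B-B'$ is compact. The Calkin algebra is the algebra of bounded operators modulo compact ones. A strongly continuous family of compact operators has a compact integral over a bounded closed interval, as one sees by applying dominated convergence to a weakly null sequence.

We assume $m>2p$. The letter $\mathcal K$ always denotes a set of $2p$ sensors. For $g\in\mathbb R_+^m$, put
$$\tau(g)=\min_{\mathcal K}\sum_{i\notin\mathcal K}g_i ,$$
the sum of the $m-2p$ smallest entries. It vanishes exactly when $g$ has at most $2p$ nonzero entries.

## 2 Problem Formulation and Preliminary Results

### 2.1 Secure dynamic state estimation

Let $A$ generate a strongly continuous group $U_t$ on a Hilbert space $X$, which is infinite-dimensional except when we pass to truncations. Let $C_i:X\to Y_i$ be bounded, and write $C=(C_1,\dots,C_m)$. Consider mild solutions of
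$$\dot x=Ax+w,\qquad y_i=C_ix+v_i+a_i,\qquad i=1,\dots,m. \tag{1}$$
All signals are locally square integrable, and $\|v\|^2=\sum_i\|v_i\|^2$. A known control input can be subtracted and is omitted.

**Definition 1 (Sparse attack).** An attack is $p$-sparse if $a_i=0$ outside a fixed set $\mathcal I$ of $p$ sensors. It is otherwise arbitrary.

**Definition 2 (Secure estimator).** A causal estimator computes $\hat x(t)$ from $y|_{[0,t]}$. It is secure with finite gains $(\Gamma,\beta)$ if, for $x(0)=0$, all bounded $v,w$ and all $p$-sparse attacks,
$$\sup_t\|\hat x(t)-x(t)\|\le\Gamma\|v\|_\infty+\beta\|w\|_\infty .$$
The infimum of $\Gamma$ over secure estimators is denoted by $\Gamma^*$.

Our estimators will also forget an unknown initial state and have bounded mean-square error under Gaussian noise of bounded variance. Define the Gramians
$$G_0^T=U_T^*U_T,\qquad G_i^T=\frac1T\int_0^TU_t^*C_i^*C_iU_t\,dt\quad(1\le i\le m).$$

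**Definition 3 (Sparse detectable).** The plant is $2p$-sparse detectable if there are $T,\Lambda>0$ and $\rho\in(0,1)$ such that
$$G_0^T\preceq\rho^2I+\Lambda\sum_{i\notin\mathcal K}G_i^T\quad\text{for every }\mathcal K. \tag{2}$$

This is the weak-observability form of exponential detectability; see [16] for the dual statement.

**Assumption 1 (Wave plant).** $\Omega$ is a smooth, compact, connected Riemannian manifold. Its boundary may be empty and has no contact of infinite order with geodesics. The unforced dynamics and the sensors are
$$u_{tt}-\Delta u+Vu+d\,u_t=0,\qquad u|_{\partial\Omega}=0,\qquad C_i(u,u_t)=b_iu_t\in L^2(\Omega).$$
The functions $V,d,b_i$ are smooth, real and independent of time. We require $V\ge0$, with $V$ not identically zero if $\partial\Omega=\varnothing$. Each set $\omega_i=\{b_i\ne0\}$ is nonempty. The state space is $X=H_0^1\times L^2$, with squared norm $\int(|\nabla u|^2+V|u|^2+|u_t|^2)$.

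### 2.2 Preliminary Results

Under Assumption 1, generalized bicharacteristics form a continuous flow [17, 10]. We call them *rays*. They follow geodesics at unit speed and reflect at, or glide along, the boundary. Identified with their initial points, they form a compact metric space $\mathcal R$, in which rays starting in the interior are dense.

Write $r(t)\in\Omega$ for the position of a ray. It *visits* sensor $i$ when $r(t)\in\omega_i$. Put
$$e_r(t)=\exp\Big(-\int_0^td(r(s))\,ds\Big).$$

Let $\mathcal Q$ be the usual class of compactly supported operators of order zero on $\mathbb R\times\Omega$ that are sums of an interior and a tangential pseudodifferential operator. They are bounded on $L^2$ and $H^1$. The class contains the smooth compactly supported multipliers and is stable under multiplication by smooth functions. For $Q\in\mathcal Q$, let $q(t,r)$ be its principal symbol on the ray $r$ at time $t$. This function is continuous, and the functions $q(0,\cdot)$ are dense in $C(\mathcal R)$.

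**Theorem 1 (Lebeau [10]; see also [11]).** Let $\xi_n\rightharpoonup0$ in $X$, and let $u_n$ be the undamped waves with these initial data. Along a subsequence, there is a finite positive measure $\mu$ on $\mathcal R$ such that
$$(Qu_n,u_n)_{H^1(\mathbb R\times\Omega)}\longrightarrow\iint q(t,r)\,d\mu(r)\,dt\qquad(Q\in\mathcal Q). \tag{3}$$
For each ray $r$ starting in the interior, some weakly null sequence of unit vectors has $\mu=\delta_r$.

Formula (3) expresses the existence and flow invariance of the microlocal defect measure. The last assertion is the standard wave-packet construction. The potential has no effect, since $Vu_n\to0$ in $L^2_{\rm loc}$.

**Theorem 2 (Unique continuation [18, 19]).** Under Assumption 1, let $T>2\operatorname{diam}\Omega$. A finite-energy solution that vanishes on $(0,T)\times\omega$, with $\omega$ open and nonempty, is zero.

Consequently, **each $G_i^T$ is injective for $T>2\operatorname{diam}\Omega$.** Indeed, if $b_iu_t=0$ on $(0,T)$, apply Theorem 2 to time mollifications of $u_t$. Then $u$ is stationary, so $(-\Delta+V)u=0$ and $u=0$.

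## 3 Secure Estimation by Voting

### 3.1 Canonical form of the Gramians

**Assumption 2.** For each $T>0$, the operators $G_0^T,\dots,G_m^T$ commute modulo compact operators.

Their images in the Calkin algebra then generate a commutative unital $C^*$-algebra $C(\Sigma_T)$. Here $\Sigma_T\subset\mathbb R_+\times\mathbb R_+^m$ is their joint spectrum. We write its points as $(h_0,h)$, so that $G_i^T$ corresponds to the coordinate $h_i$.

**Theorem 3.** Assumption 1 implies Assumption 2, and
$$\Sigma_T=\Big\{\Big(e_r(T),\ \Big(\frac1{2T}\int_0^Te_r(t)\,b_i(r(t))^2dt\Big)_{i=1}^m\Big):r\in\mathcal R\Big\}. \tag{4}$$
Moreover, for every ray $r$ there are unit vectors $\xi_n$ such that, uniformly on $[0,T]$, $\|U_t\xi_n\|^2\to e_r(t)$ and $C_iU_t\xi_n\to0$ for each sensor not visited during $[0,T]$.

The proof is in Appendix A. The next result, proved in Appendix B, shows that for systems of equations a non-derogatory *principal symbol* gives the same structure.

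**Proposition 1.** Let $\Omega$ be a compact manifold without boundary, $X=L^2(\Omega;\mathbb C^N)$ and $A=\mathrm iP$. Suppose that $P$ is a self-adjoint elliptic classical pseudodifferential operator of order one whose principal symbol has simple eigenvalues. Suppose that the $C_i$ are classical pseudodifferential operators of order zero. Then Assumption 2 holds.

The following lemma is our canonical form.

**Lemma 1.** Under Assumption 2, for all $T,\delta>0$ there are finitely many operators $F_\alpha\succeq0$ with $\sum_\alpha F_\alpha=I$, points $(h_0^\alpha,h^\alpha)\in\Sigma_T$, and a compact $K\succeq0$ such that
$$-\delta I-K\preceq\sum_\alpha h_i^\alpha F_\alpha-G_i^T\preceq\delta I+K,\qquad 0\le i\le m. \tag{5}$$

*Proof.* Take a finite partition of unity $\chi_\alpha$ on $\Sigma_T$, subordinate to balls of radius $\delta$ centered at points $(h_0^\alpha,h^\alpha)\in\Sigma_T$. Lift each $\chi_\alpha$ to an operator $B_\alpha\succeq0$.

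The sum $S=\sum B_\alpha$ satisfies $S\equiv I$. After adding the finite-rank projection onto $\ker S$ to one $B_\alpha$, the sum is invertible. Set $F_\alpha=S^{-1/2}B_\alpha S^{-1/2}$. The middle term $D_i$ of (5) has Calkin norm at most $\delta$. Thus $K=\sum_i(|D_i|-\delta I)_+$ is compact and satisfies (5). ∎

### 3.2 Secure Estimation Design

We first define a scalar vote, using the interval-intersection idea of fault-tolerant sensing [14]. For $g\in\mathbb R_+^m$ with $\tau(g)\ge1$ and $z\in\mathbb R^m$, put
$$R(s)=\min_{|\mathcal I|=p}\Big(\sum_{i\notin\mathcal I}g_i(z_i-s)^2\Big)^{1/2},\qquad \operatorname{vote}_g(z)=\inf_{s\in\mathbb R}\big(s+R(s)\big).$$

**Lemma 2.** For every $s\in\mathbb R$ and every set $\mathcal I$ of $p$ sensors,
$$|\operatorname{vote}_g(z)-s|^2\le\sum_{i\notin\mathcal I}g_i|z_i-s|^2. \tag{6}$$
The vote can be computed with $O(m^3)$ arithmetic operations, comparisons and square roots.

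*Proof.* Given $s,s'$, the sensors outside both minimizing sets have total weight at least $\tau(g)\ge1$. The triangle inequality on these sensors gives $|s-s'|\le R(s)+R(s')$. Hence
$$s-R(s)\le\operatorname{vote}_g(z)\le s+R(s),$$
which implies (6).

The order of the numbers $g_i(z_i-s)^2$ changes at $O(m^2)$ values of $s$. On each resulting interval, $R^2$ is a quadratic that can be found in $O(m)$ operations. The infimum of $s+R(s)$ on that interval has a closed form. ∎

For $z_1,\dots,z_m\in\ell^2$, we vote on the real and imaginary parts of each coordinate. By summation, (6) remains true with $\ell^2$ norms.

**Definition 4 (Voting scheme).** A voting scheme with parameters $T,\gamma,\eta>0$ is a finite family of bounded operators $E_\alpha\succeq0$ and weights $g^\alpha\in\mathbb R^m_+$, with $\tau(g^\alpha)\ge1$, such that
$$G_0^T\preceq\sum_\alpha E_\alpha+\eta I, \tag{7}$$
$$\sum_\alpha g_i^\alpha E_\alpha\preceq\gamma^2G_i^T+\eta I,\qquad1\le i\le m. \tag{8}$$
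Its *contraction factor* is $\rho=\sqrt{(m+1)\eta}$.

We call the $E_\alpha$ *cells*. Condition (7) says that they cover the part of the state that survives a window. Condition (8) says that each sensor can supply the accuracy that its weights promise. These conditions resemble joint measurability in quantum theory [15].

Factor $E_\alpha=V_\alpha^*V_\alpha$ with $V_\alpha:X\to\ell^2$. Define $O_i:X\to L^2([0,T],dt/T;Y_i)$ by $(O_i\xi)(t)=C_iU_t\xi$, so that $O_i^*O_i=G_i^T$. Given records $\bar y_1,\dots,\bar y_m$, compute
$$
\begin{aligned}
\zeta_i&=(\gamma^2G_i^T+\eta I)^{-1}\gamma^2O_i^*\bar y_i &&\text{(local estimates)},\\
s_\alpha&=\operatorname{vote}_{g^\alpha}(V_\alpha\zeta_1,\dots,V_\alpha\zeta_m) &&\text{(votes)},\\
\Phi(\bar y)&=\Big(\sum_\alpha E_\alpha+\eta I\Big)^{-1}\sum_\alpha V_\alpha^*s_\alpha &&\text{(synthesis)}.
\end{aligned}
$$
The *voting estimator* starts at $\hat x(0)=0$. For $0\le t<T$, it sets
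$$\hat x(kT+t)=U_t\hat x(kT),\qquad \bar y_i(t)=y_i(kT+t)-C_i\hat x(kT+t).$$
At the end of the window it updates
$$\hat x((k+1)T)=U_T\big(\hat x(kT)+\Phi(\bar y)\big).$$

Let $|f|_k$ denote the root mean square of $\|f\|$ on $[kT,(k+1)T]$. Put $c_T=\sup_{0\le t\le T}\|U_t\|$.

**Theorem 4.** For every initial state and every $p$-sparse attack, the errors $\epsilon_k=x(kT)-\hat x(kT)$ satisfy
$$\|\epsilon_{k+1}\|\le\rho\|\epsilon_k\|+\gamma|v|_k+(1+\gamma\|C\|)\,c_TT|w|_k. \tag{9}$$
If $\rho<1$, the estimator is secure with $\Gamma=c_T\gamma/(1-\rho)$.

*Proof.* We use one least-squares estimate twice. Let $W$ be bounded, $S=W^*W+\eta I$ and $f=S^{-1}W^*(W\xi+n)-\xi$. Then
$$\langle Sf,f\rangle=\langle n,Wf\rangle-\eta\langle\xi,f\rangle,$$
and Cauchy–Schwarz gives
$$\langle Sf,f\rangle\le\|n\|^2+\eta\|\xi\|^2. \tag{10}$$

Suppose that $\bar y_i=O_i\xi+n_i$ for $i\notin\mathcal I$. Then
$$
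\begin{aligned}
\|U_T(\Phi(\bar y)-\xi)\|^2
&\le\sum_\alpha\|s_\alpha-V_\alpha\xi\|^2+\eta\|\xi\|^2\\
&\le\sum_{i\notin\mathcal I}\sum_\alpha g_i^\alpha\|V_\alpha(\zeta_i-\xi)\|^2+\eta\|\xi\|^2\\
&\le\gamma^2\sum_{i\notin\mathcal I}\|n_i\|^2+\rho^2\|\xi\|^2 .
\end{aligned}
$$
The first line uses (7) and (10) with $W=(V_\alpha)_\alpha$. The second uses (6). The third uses (8) and (10) with $W=\gamma O_i$.

Write $x(kT+t)=U_tx(kT)+\tilde w(t)$, where $\|\tilde w(t)\|\le c_TT|w|_k$. Apply the estimate above with $\xi=\epsilon_k$ and $n_i=v_i+C_i\tilde w$. Since
$$\epsilon_{k+1}=U_T(\epsilon_k-\Phi(\bar y))+\tilde w(T),$$
we obtain (9). Within the window, the error is at most $c_T\|\epsilon_k\|+c_TT|w|_k$. Summing the geometric series proves security. ∎

When $\rho<1$, Minkowski's inequality turns (9) into a mean-square bound. If $x(0)$, $v(t)$ and $w(t)$ have uniformly bounded second moments, so does the error, uniformly over attacks.

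A *modal truncation* is the restriction of (1) to an $n$-dimensional subspace invariant under $U_t$.

**Corollary 1.** A voting scheme induces one with the same $T,\gamma,\eta$ on every modal truncation. Once the $m$ linear filter outputs $O_i^*\bar y_i$ are available, an update takes $O(m^2n^3+m^4n^2)$ operations.

*Proof.* Compress (7)–(8) to the subspace and split the cells into rank-one terms. Only the $m+1$ Hermitian matrices $\sum E_\alpha$ and $\sum g_i^\alpha E_\alpha$ matter. By the conic Carathéodory theorem, at most $(m+1)n^2$ rescaled rank-one terms reproduce them. Each term needs $m$ inner products and two scalar votes. All matrix inverses are computed offline. ∎

We now construct a scheme.

**Theorem 5.** Let Assumption 2 hold, and fix $T,\eta>0$. Suppose that $G_1^T,\dots,G_m^T$ are injective, and that $h_0<\eta/2$ at every point of $\Sigma_T$ where $\tau(h)=0$. Then a voting scheme with parameters $T,\gamma,\eta$ exists for some $\gamma$.

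*Proof.* By compactness, there is $\Lambda\ge1$ such that $h_0\le\eta/2+\Lambda\tau(h)$ on $\Sigma_T$. Apply Lemma 1 with $\delta=\eta/(2\Lambda)$. For each $\alpha$ with $\tau(h^\alpha)>0$, take
$$E_\alpha=\Lambda\tau(h^\alpha)F_\alpha,\qquad g^\alpha=h^\alpha/\tau(h^\alpha).$$
Add the cell $K$, with weights $(1,\dots,1)$.

The lower bound in (5) for $i=0$ gives (7). The upper bound shows that the left side of (8) is at most
$$\Lambda G_i^T+\tfrac\eta2I+(\Lambda+1)K.$$

It remains to show that $(\Lambda+1)K\preceq\frac\eta2I+nG_i^T$ for large $n$. Otherwise there are unit vectors $\xi_n$ with
$$(\Lambda+1)\langle K\xi_n,\xi_n\rangle>\tfrac\eta2+n\langle G_i^T\xi_n,\xi_n\rangle .$$
Then $G_i^T\xi_n\to0$, and injectivity forces $\xi_n\rightharpoonup0$. Hence $K\xi_n\to0$, a contradiction. ∎

### 3.3 Fundamental limit and optimal gain

The lower bounds use the standard indistinguishability argument [2, 4].

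**Lemma 3.** Suppose that some estimator is secure with gains $(\Gamma,\beta)$. Then every trajectory with $x(0)=0$ satisfies, for all $t$ and $\mathcal K$,
$$\|x(t)\|\le\Gamma\sup_{[0,t]}\|C_{\mathcal K^c}x\|+\beta\sup_{[0,t]}\|w\|. \tag{11}$$

*Proof.* Split $\mathcal K$ into two sets of size $p$. Up to time $t$, let the first set report $C_ix$, the second report $-C_ix$, and all other sensors report zero.

These data are explained by $(x,w)$ with the second set attacked and noise $-C_{\mathcal K^c}x$. They are also explained by $(-x,-w)$ with the first set attacked and the opposite noise. Set all disturbances to zero after time $t$. The common estimate is at distance at least $\|x(t)\|$ from one of $\pm x(t)$. ∎

**Theorem 6 (Fundamental limit).** Under Assumption 1, the following are equivalent.

(a) A secure estimator exists.

(b) For some $T>0$, every ray that visits at most $2p$ sensors during $[0,T]$ satisfies $\int_0^Td(r(t))\,dt>0$.

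(c) The plant is $2p$-sparse detectable.

(d) For every $\rho\in(0,1)$, there is a voting scheme with contraction factor $\rho$.

When $d\le0$, condition (b) says that every ray visits at least $2p+1$ sensors within a fixed time.

*Proof.* (a)⇒(b). Let $T\ge1$, and let $r$ visit only sensors in $\mathcal K$ during $[0,T]$. Take $\xi_n$ from Theorem 3 and put $\chi(t)=\int_0^te_r(s)^{-1/2}ds$. The trajectory $\chi(t)U_t\xi_n$ starts at zero and has disturbance $\chi'(t)U_t\xi_n$, whose norm tends uniformly to one.

Passing to the limit in (11) gives $\chi e_r^{1/2}\le\beta$, that is, $\chi\le\beta\chi'$. Since $\chi(1)\ge e^{-\|d\|_\infty/2}$,
$$e_r(T)^{1/2}\le\frac{\beta}{\chi(T)}\le\beta\exp\Big(\frac{\|d\|_\infty}2-\frac{T-1}\beta\Big).$$
For large $T$, chosen independently of the ray, this is less than one.

(b)⇒(d). The rays described in (b) form a closed set. Their damping integrals therefore have a lower bound $c>0$. If a ray visits at most $2p$ sensors during $[0,NT]$, the same holds on each subwindow, so $e_r(NT)\le e^{-Nc}$.

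Put $\eta=\rho^2/(m+1)$. Choose $N$ such that $e^{-Nc}<\eta/2$ and $NT>2\operatorname{diam}\Omega$. By (4) and unique continuation, Theorem 5 applies on the window $NT$.

(d)⇒(a). This is Theorem 4.

(d)⇒(c). Sum (8) over $i\notin\mathcal K$, and use $\tau(g^\alpha)\ge1$ and (7). This gives (2).

(c)⇒(b). In the Calkin algebra, (2) becomes $h_0\le\rho^2+\Lambda\tau(h)$ on $\Sigma_T$. By (4), a ray visiting at most $2p$ sensors has $e_r(T)\le\rho^2<1$. ∎

For conservative plants, define
$$\sigma_T=\min_{\mathcal K}\ \inf_{\|\xi\|=1}\sum_{i\notin\mathcal K}\langle G_i^T\xi,\xi\rangle,\qquad\kappa=\sup_{T>0}\sigma_T .$$

**Theorem 7 (Optimal gain).** Let $A$ be skew-adjoint, with compact resolvent, simple eigenvalues and orthonormal eigenvectors $\varphi_j$. Let Assumption 2 hold. Then
$$\Gamma^*=\kappa^{-1/2},\qquad \kappa=\min\Big\{\inf_j\tau\big((\|C_i\varphi_j\|^2)_i\big),\ \sup_T\min_{(h_0,h)\in\Sigma_T}\tau(h)\Big\}. \tag{12}$$
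If $\kappa=0$, no estimator is secure. If $\kappa>0$, voting estimators have noise gains arbitrarily close to $\Gamma^*$.

The proof is in Appendix C. The window length and the gain $\beta$ may grow as the optimum is approached.

**Corollary 2.** Under Assumption 1, let $d=0$ and let $-\Delta+V$ have simple spectrum, with $L^2$-normalized eigenfunctions $\phi_j$. Then
$$\frac2{(\Gamma^*)^2}=\min\Big\{\inf_j\tau\Big(\Big(\int_\Omega b_i^2|\phi_j|^2\Big)_i\Big),\ \sup_T\min_{r\in\mathcal R}\tau\Big(\Big(\frac1T\int_0^Tb_i(r(t))^2dt\Big)_i\Big)\Big\}.$$
Moreover, $\Gamma^*$ equals the largest attack-free infimal gain among the plants obtained by deleting $2p$ sensors.

*Proof.* The eigenvalues of $A$ are simple, and its unit eigenvectors have velocity component $\phi_j/\sqrt2$. Substitute this and (4) into (12).

Let $\sigma_{T,\mathcal K}$ be the quantity minimized in the definition of $\sigma_T$. The function $T\sigma_{T,\mathcal K}$ is nonnegative and superadditive, so $\sigma_{T,\mathcal K}$ tends to its supremum as $T\to\infty$. Hence $\kappa=\min_{\mathcal K}\sup_T\sigma_{T,\mathcal K}$. Apply Theorem 7 with $p=0$ to each reduced plant. ∎

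Simple spectrum is the non-derogatory hypothesis of [1] in this setting. It is generic in the sense of Uhlenbeck [22].

## 4 Illustrative Examples

**Example 1 (Placement matters).** Let $\Omega=\mathbb R^2/\mathbb Z^2$, $V=1$ and $d=0$. The eigenvalue multiplicities are unbounded. Let the sets $\omega_i$ be $m_1$ horizontal strips and $m_2$ vertical strips, with neither family covering $\Omega$.

Within time $2$, every ray crosses all the strips of at least one family. A horizontal ray that avoids the horizontal strips visits only $m_2$ sensors, and similarly for vertical rays. By Theorem 6, secure estimation is possible exactly when
$$\min(m_1,m_2)\ge2p+1.$$
Voting then succeeds, although no single sensor makes the plant detectable.

In contrast, each sensor observes each eigenspace. Every truncation is thus $2p$-sparse observable as soon as $m_1+m_2\ge2p+1$. If $\min(m_1,m_2)\le2p$, then (c) fails and $\kappa=0$. By Lemma 4 in Appendix C, no finite gains $(\Gamma,\beta)$ can be achieved on all truncations.

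**Example 2 (Simple spectrum is not enough).** Consider two strings on $(0,\pi)$ with Dirichlet conditions:
$$u^{(1)}_{tt}=u^{(1)}_{ss},\qquad u^{(2)}_{tt}=u^{(2)}_{ss}-u^{(2)}.$$
Their frequencies $n$ and $\sqrt{n^2+1}$, $n\ge1$, are all distinct. Take $p=1$ and four sensors measuring $c_i^\top u_t\in L^2(0,\pi)$, where $c_i\in\mathbb R^2$ is the unit vector at angle $(2i-1)\pi/8$.

Each $G_i^T$ splits into $4\times4$ blocks, one per wave number $n$. Each block is positive definite, since its four frequencies are distinct and $c_i$ has no zero entry. For fixed $T$, the blocks tend to $\frac12c_ic_i^\top\oplus\frac12c_ic_i^\top$ as $n\to\infty$, the summands corresponding to positive and negative frequencies. Any two $c_i$ are independent. Hence $\sigma_T>0$, and the plant is $2$-sparse detectable.

Nevertheless, no voting scheme has $\rho<1$. Put $N_i=I-c_ic_i^\top$. Since $0\preceq N_i\preceq I$ and $\sum_iN_i=2I$, we have $\sum_ig_iN_i\succeq\tau(g)I$. Compress (7)–(8) to the two positive frequencies of wave number $n$. Then
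$$2(1-\eta)\le\operatorname{tr}\sum_\alpha E_\alpha\le\sum_i\operatorname{tr}\Big(N_i\sum_\alpha g_i^\alpha E_\alpha\Big)\le\gamma^2\sum_i\operatorname{tr}(N_iG_i^T)+4\eta .$$
The last sum tends to zero, so $\eta\ge1/3$ and $\rho^2=5\eta>1$. The two strings have the same wave speed, and Assumption 2 fails.

## 5 Conclusion

For the scalar wave equations of Assumption 1, security depends on which sensors each non-decaying ray visits. The Gramians commute modulo compact operators, and this allows local estimation followed by scalar voting to reach the fundamental limit. The guarantees hold uniformly over modal truncations, with polynomial online fusion cost. For undamped waves with simple spectrum, voting also approaches the best noise gain of any causal estimator. Bounds on the window length and the design cost, and the case of unbounded boundary sensors, are not treated here.

## Appendix A. Proof of Theorem 3

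Let $A_0$ and $U_t^0$ be the undamped generator and its unitary group. For an operator $B$, write $B(t)=U^0_{-t}BU^0_t$. For a smooth function $a$, define
$$M_a(u_0,u_1)=(au_0,au_1),\qquad B_a(u_0,u_1)=(0,au_1),\qquad J_a(u_0,u_1)=(0,au_0).$$
By Rellich's theorem, $J_a$ is compact and $M_a^*\equiv M_{\bar a}$. The commutator $[A_0,M_a](u_0,u_1)=(0,[\Delta,a]u_0)$ is bounded. Hence $M_a(t)$ is Lipschitz in operator norm.

**Step 1: local energies.** Let $\xi_n,u_n,\mu$ be as in Theorem 1. Then $u_n\to0$ in $L^2_{\rm loc}$. Apply (3) to multiplication by $\theta(t)a$, for test functions $\theta$. Lipschitz continuity removes the time average and gives
$$\langle M_a(t)\xi_n,\xi_n\rangle\to\int a(r(t))\,d\mu(r)\quad\text{for every }t. \tag{13}$$
For a smooth function $\psi$ on $\mathbb R\times\Omega$, we also have
$$(Q\psi u_n,\psi u_n)_{H^1}=(\bar\psi Q\psi u_n,u_n)_{H^1}+o(1)\to\iint|\psi(t,r(t))|^2q(t,r)\,d\mu\,dt. \tag{14}$$
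The error terms are bounded by products of local $L^2$ and $H^1$ norms of $u_n$.

**Step 2: commutation.** Let $f$ be smooth on $\Omega$ with $|f|=1$. After a further extraction, let $u_n'$ and $\mu'$ be the waves and the measure associated with $M_f\xi_n$. We claim that $\mu'=\mu$.

Take a real $\theta\in C_c^\infty(-1,1)$ with $\int\theta^2=1$, and put $\theta_s(t)=\theta(t/s)$. Since $\|U_t^0M_f-M_fU_t^0\|=O(|t|)$,
$$\limsup_n\|\theta_s(u_n'-fu_n)\|_{H^1}=O(s^{3/2}),\qquad\limsup_n\|\theta_su_n'\|_{H^1}=O(s^{1/2}).$$
Here the terms containing $\theta_s'$ vanish as $n\to\infty$, by $L^2$ convergence. Apply (14) to $\theta_su_n'$ and $\theta_sfu_n$ to obtain
$$\iint\theta_s^2\,q\,d(\mu'-\mu)\,dt=O(s^2).$$
Divide by $s$ and let $s\to0$. The density of the functions $q(0,\cdot)$ proves the claim.

By (13), the quadratic form of $M_f^*M_a(t)M_f-M_a(t)$ tends to zero along a subsequence of every weakly null sequence. This operator is therefore compact. Take $f=e^{\mathrm isb}$ with $b$ real, and differentiate at $s=0$. We get $[M_b,M_a(t)]\equiv0$. Conjugating by the group shows that all the $M_a(t)$ commute modulo compact operators. Their images generate a separable commutative unital $C^*$-algebra $\mathfrak A$.

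**Step 3: characters are rays.** Let $\chi$ be a character of $\mathfrak A$. There is a weakly null sequence of unit vectors such that
$$\|(B-\chi(B))\xi_n\|\to0 \tag{15}$$
for every $B$ whose image lies in $\mathfrak A$. To see this, take uniformly bounded lifts $B_j$ of a dense sequence in the unit ball of $\mathfrak A$. The operator
$$\sum_j2^{-j}(B_j-\chi(B_j))^*(B_j-\chi(B_j))$$
has zero in its essential spectrum, and Weyl's criterion supplies the sequence.

Let $\mu$ be a measure of this sequence. Apply (13) to $1$, $a$ and $a^2$, with $a$ real. Then $\mu$ is a probability measure under which $a(r(t))$ has mean $\chi(M_a(t))$ and variance zero. Hence, for any $r\in\operatorname{supp}\mu$,
$$\chi(M_a(t))=a(r(t))\quad\text{for all }a,t. \tag{16}$$

Conversely, suppose that a sequence of unit vectors has measure $\delta_r$. Applying (13) to $|a-a(r(t))|^2$ gives $(M_a(t)-a(r(t)))\xi_n\to0$. Thus (16) defines a character for every ray starting in the interior. By density of these rays and compactness of the character space, it does so for every ray.

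**Step 4: damping and Gramians.** Direct calculation gives $J_aA_0-A_0J_a=2B_a-M_a$. Therefore, in the strong sense,
$$B_a(t)-\tfrac12M_a(t)=\tfrac12\frac{d}{dt}J_a(t).$$
For strongly $C^1$ operator families $P_t,P_t'$, integration by parts yields
$$\int_0^TP_t\big(B_a(t)-\tfrac12M_a(t)\big)P_t'\,dt\equiv0. \tag{17}$$

Write $U_t=U_t^0Z_t$, so that $\dot Z_t=-B_d(t)Z_t$. Let $W_t$ solve $\dot W_t=-\frac12M_d(t)W_t$ with $W_0=I$. This family is $C^1$ in norm. Its image lies in $\mathfrak A$ and takes the value $e_r(t)^{1/2}$ at the ray $r$. Moreover,
$$\frac d{dt}(W_t^{-1}Z_t)=-W_t^{-1}\big(B_d(t)-\tfrac12M_d(t)\big)Z_t,$$
so (17) gives $Z_t\equiv W_t$. Since $C_i^*C_i=B_{b_i^2}$, another use of (17) gives
$$G_0^T\equiv W_T^*W_T,\qquad G_i^T\equiv\frac1{2T}\int_0^TW_t^*M_{b_i^2}(t)W_t\,dt .$$
The images of these operators lie in $\mathfrak A$. This proves Assumption 2, and (16) gives (4).

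Finally, take the sequence (15) for the character of a ray $r$. Then
$$\|U_t\xi_n\|=\|Z_t\xi_n\|\to e_r(t)^{1/2},$$
$$\|C_iU_t\xi_n\|\le\|M_{b_i}(t)Z_t\xi_n\|\to|b_i(r(t))|\,e_r(t)^{1/2}.$$
Both limits are uniform on $[0,T]$, because $Z_t$ and $M_{b_i}(t)$ are Lipschitz in norm there. ∎

## Appendix B. Proof of Proposition 1

Write the principal symbol as $P_1=\sum_j\lambda_j\pi_j$, with rank-one projections $\pi_j$. By [20], there are pseudodifferential operators $\Pi_j$ of order zero, with principal symbols $\pi_j$, such that $[P,\Pi_j]$ is smoothing.

Let $b$ be the principal symbol of $C_i^*C_i$, and put $k=\sum_{j\ne l}\pi_jb\pi_l/(\lambda_j-\lambda_l)$. Then
$$C_i^*C_i\equiv\sum_j\Pi_j\operatorname{Op}(\operatorname{tr}\pi_jb)\Pi_j+[P,\operatorname{Op}(k)].$$
Since $k$ has order $-1$, the commutator contributes only compact endpoint terms to $G_i^T$.

For a scalar symbol $a$ of order zero, $\mathrm i[P,\Pi_j\operatorname{Op}(a)\Pi_j]$ has principal symbol $\pi_j\{P_1,a\}\pi_j=\{\lambda_j,a\}\pi_j$. Let $a_t$ solve $\partial_ta_t+\{\lambda_j,a_t\}=0$. Then $U_t\Pi_j\operatorname{Op}(a_t)\Pi_jU_{-t}$ has a compact derivative, and so
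$$U_{-t}\Pi_j\operatorname{Op}(a_0)\Pi_jU_t\equiv\Pi_j\operatorname{Op}(a_t)\Pi_j .$$
Modulo compact operators, each $G_i^T$ is thus pseudodifferential of order zero, with a symbol $\sum_jg_{ij}\pi_j$ whose coefficients are scalar. These symbols commute, and $G_0^T=I$. ∎

## Appendix C. Proof of Theorem 7

The lower bound uses the Fourier argument that relates observability to approximate eigenvectors, as in [21].

**Lemma 4.** If $A$ is skew-adjoint, every secure estimator has $\Gamma\sqrt\kappa\ge1$. The same conclusion holds if $A$ has an orthonormal eigenbasis and the same gains $(\Gamma,\beta)$ are achievable on all modal truncations.

*Proof.* Fix $\delta\in(0,1)$ and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\delta$. For each $T$, choose $\mathcal K$ and a unit vector $\xi$ such that $\sum_{i\notin\mathcal K}\langle G_i^T\xi,\xi\rangle\le\kappa+\delta$.

Let $\hat f$ be the unitary Fourier transform of $f(t)=\chi(t/T)U_t\xi$. By Plancherel's theorem,
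$$\int\|\hat f\|^2\ge(1-\delta)T,\qquad\int\|C_{\mathcal K^c}\hat f\|^2\le(\kappa+\delta)T,$$
$$\int\|(A-\mathrm i\lambda)\hat f(\lambda)\|^2d\lambda=\|\chi'\|_2^2/T .$$
Hence, for some real $\lambda$, the normalized vector $\psi=\hat f(\lambda)/\|\hat f(\lambda)\|$ satisfies
$$\|C_{\mathcal K^c}\psi\|^2+T\|(A-\mathrm i\lambda)\psi\|^2\le\frac{\kappa+\delta+\|\chi'\|_2^2/T}{1-\delta}.$$

Apply (11) at time $T$ to $x(t)=(t/T)e^{\mathrm i\lambda t}\psi$. This gives
$$1\le\Gamma\|C_{\mathcal K^c}\psi\|+\beta\big(T^{-1}+\|(A-\mathrm i\lambda)\psi\|\big).$$
Let $T\to\infty$ and then $\delta\to0$.

For the statement about truncations, approximate $\psi$ in the graph norm of $A$ by finite sums of eigenvectors. ∎

*Proof of Theorem 7.* Let $\kappa_{\rm mode}$ be the first term in the minimum in (12). For $S>0$, put
$$\theta_S=\min\Big\{\kappa_{\rm mode},\ \min_{\Sigma_S}\tau(h)\Big\}.$$
Testing on eigenvectors and passing to the Calkin algebra show that $\sigma_S\le\theta_S$. We construct cells that treat the high modes by Lemma 1 and the low modes individually.

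Fix $\delta>0$ and apply Lemma 1 on the window $S$. Let $\Pi$ project onto $\varphi_1,\dots,\varphi_N$, where $N$ is so large that $\Pi^\perp K\Pi^\perp\preceq\delta I$. Write $\langle B\rangle_T=\frac1T\int_0^TU_t^*BU_t\,dt$. Take the following cells and weights:

- $\Pi^\perp\langle F_\alpha\rangle_T\Pi^\perp$, with weights $h^\alpha$;
- $\varphi_j\varphi_j^*$ for $j\le N$, with weights $(\|C_i\varphi_j\|^2)_i$.

Denote the whole list by $(E_\nu,h^\nu)$. Then $\sum_\nu E_\nu=I$ and $\tau(h^\nu)\ge\theta_S$.

Put $D_i=\sum_{j\le N}\|C_i\varphi_j\|^2\varphi_j\varphi_j^*$. Since $\Pi$ commutes with $U_t$, (5) gives
$$\sum_\nu h_i^\nu E_\nu\preceq\Pi^\perp\langle G_i^S\rangle_T\Pi^\perp+D_i+2\delta I .$$

We now let $T\to\infty$. Shifting the integration interval gives
$$\|\langle G_i^S\rangle_T-G_i^T\|\le S\|C_i\|^2/T.$$
The mean ergodic theorem and simplicity of the eigenvalues give $G_i^T\varphi_j\to\|C_i\varphi_j\|^2\varphi_j$. As $\Pi$ has finite rank, both $G_i^T\Pi$ and $\Pi G_i^T$ tend to $D_i$ in norm. Therefore $G_i^T-\Pi^\perp G_i^T\Pi^\perp\to D_i$ in norm. For large $T$, it follows that
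$$\sum_\nu h_i^\nu E_\nu\preceq G_i^T+3\delta I,\qquad1\le i\le m. \tag{18}$$

Summing (18) over $i\notin\mathcal K$ yields $\theta_S-3m\delta\le\sigma_T\le\kappa$. Since $\delta$ is arbitrary, $\sigma_S\le\theta_S\le\kappa$. Hence $\sup_S\theta_S=\kappa$, which is the formula for $\kappa$ in (12).

If $\kappa=0$, Lemma 4 excludes secure estimators. Otherwise choose $S$ with $\theta_S$ positive and close to $\kappa$. Dividing the weights in (18) by $\theta_S$ gives a voting scheme with
$$\gamma=\theta_S^{-1/2},\qquad\eta=3\delta/\theta_S.$$
Since $c_T=1$, Theorem 4 gives the noise gain $\theta_S^{-1/2}/(1-\rho)$, where $\rho\to0$ as $\delta\to0$. Thus $\Gamma^*\le\kappa^{-1/2}$, and Lemma 4 gives equality. ∎

## References

[1] Z. Li and Y. Mo. Efficient secure state estimation against sparse integrity attack for system with non-derogatory dynamics. arXiv preprint, June 2021.

[2] H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automat. Control* 59, 2014.

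[3] Y. Shoukry and P. Tabuada. Event-triggered state observers for sparse sensor noise/attacks. *IEEE Trans. Automat. Control* 61, 2016.

[4] Y. Nakahira and Y. Mo. Attack-resilient $H_2$, $H_\infty$, and $\ell_1$ state estimator. *IEEE Trans. Automat. Control* 63, 2018.

[5] M. S. Chong, M. Wakaiki and J. P. Hespanha. Observability of linear systems under adversarial attacks. *American Control Conference*, 2015.

[6] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi and P. Tabuada. Secure state estimation against sensor attacks in the presence of noise. *IEEE Trans. Control Netw. Syst.* 4, 2017.

[7] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada. On the computational complexity of the secure state-reconstruction problem. *Automatica* 136, 2022. arXiv:2101.01827.

[8] J. G. Lee, J. Kim and H. Shim. Fully distributed resilient state estimation based on distributed median solver. *IEEE Trans. Automat. Control* 65, 2020.

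[9] C. Bardos, G. Lebeau and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* 30, 1992.

[10] G. Lebeau. Équation des ondes amorties. In *Algebraic and Geometric Methods in Mathematical Physics*, Kluwer, 1996, 73–109.

[11] N. Burq and G. Lebeau. Mesures de défaut de compacité, application au système de Lamé. *Ann. Sci. École Norm. Sup.* 34, 2001.

[12] B. Dehman and G. Lebeau. Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time. *SIAM J. Control Optim.* 48, 2009.

[13] E. Humbert, Y. Privat and E. Trélat. Observability properties of the homogeneous wave equation on a closed manifold. *Comm. Partial Differential Equations* 44, 2019.

[14] K. Marzullo. Tolerating failures of continuous-valued sensors. *ACM Trans. Comput. Syst.* 8, 1990.

[15] T. Heinosaari, T. Miyadera and M. Ziman. An invitation to quantum incompatibility. *J. Phys. A* 49, 2016.

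[16] E. Trélat, G. Wang and Y. Xu. Characterization by observability inequalities of controllability and stabilization properties. *Pure Appl. Anal.* 2, 2020.

[17] R. B. Melrose and J. Sjöstrand. Singularities of boundary value problems I. *Comm. Pure Appl. Math.* 31, 1978.

[18] D. Tataru. Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. Partial Differential Equations* 20, 1995.

[19] C. Laurent and M. Léautaud. Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves. *J. Eur. Math. Soc.* 21, 2019.

[20] M. Capoferri and D. Vassiliev. Invariant subspaces of elliptic systems I: pseudodifferential projections. *J. Funct. Anal.* 282, 2022.

[21] N. Burq and M. Zworski. Geometric control in the presence of a black box. *J. Amer. Math. Soc.* 17, 2004.

[22] K. Uhlenbeck. Generic properties of eigenfunctions. *Amer. J. Math.* 98, 1976.
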